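# LOG-EXPONENTIAL APPROXIMATION OF SMOOTH LINEAR SEMI-INFINITE SYSTEMS: THE OPTIMAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inequalities of a linear semi-infinite system must be merged into one log-exponential constraint to reproduce the feasible set within Hausdorff distance $\varepsilon$. The number $n\ge2$ of variables is fixed, the feasible set is bounded, the Slater condition holds, and each term may have its own weight and parameter. In the first part, we show that a curved edge forces order $\varepsilon^{-(n-2)/2}$ terms. For an explicit system with quadratic coefficients, a common parameter forces order $\varepsilon^{-(n-1)/2}$, which is Dudley's bound for polytopes. In the second part, we prove that $O(\varepsilon^{-(n-2)/2-\eta})$ terms suffice, for every $\eta>0$, whenever the coefficients are $C^\infty$ on finitely many cubes of any dimension. No curvature or nondegeneracy assumption is needed. For smooth data, the worst-case exponent is thus that of polytopes in one dimension less. An example shows that no finite order of smoothness guarantees a gain in the exponent when the dimension of the index set is unrestricted.

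**Keywords.** Convex body; Log-exponential approximation; Lower bound; Semialgebraic set; Semi-infinite programming.

## 1. Introduction

In linear semi-infinite programming, finitely many variables are restricted by an infinite family of affine inequalities. Robust linear constraints and linear matrix inequalities are familiar instances. We consider the problem

$$\min\psi(x)\ \text{ subject to }\ f_t(x):=\langle a(t),x\rangle-b(t)\le0,\quad t\in T, \tag{P}$$

under the following standing assumption.

**(A)** $T$ is a compact metric space, $a$ and $b$ are continuous, the feasible set $K\subset\mathbb R^n$, $n\ge2$, is bounded, and some point satisfies all the constraints strictly.

The classical way of making (P) finite is to keep $k$ constraints; see Still [17] for convergence rates. By the theorems of Dudley [10] and Bronshtein and Ivanov [5], $O(\varepsilon^{-(n-1)/2})$ constraints reproduce $K$ within $\varepsilon$, and the ball shows that this order is optimal for polytopes.

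Smoothing methods combine the retained constraints into one (see, e.g., [1, 2]). Correa, López and Pérez-Aros [8] use

$$\varphi_k(x)=\frac1{\rho_k}\ln\Big(\frac1k\sum_{i=1}^k\exp[\rho_kf_{t_i}(x)]\Big)\le0, \tag{1.1}$$

and prove convergence as $k$ and $\rho_k$ grow together. Their error estimate [8, Corollary 3.2] is a discretization error plus a smoothing error $\rho_k^{-1}\ln k$. This raises the question of whether smoothing can instead cancel part of the discretization error, and how much of it.

To answer it, we give each term its own weight and parameter:

$$\Phi(x):=\sum_{i=1}^kw_i\exp[\rho_if_{t_i}(x)],\quad w_i,\rho_i>0,\qquad K_\Phi:=\{x:\ln\Phi(x)\le0\}. \tag{1.2}$$

This is still a single convex analytic constraint in the original variables. Let $N(\varepsilon)$ be the least $k$ for which the Hausdorff distance $d_H(K,K_\Phi)$ can be made at most $\varepsilon$. This distance is the largest error in the optimal value over all linear objectives of norm one.

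We prove that the worst-case exponent of $N(\varepsilon)$ over systems with $C^\infty$ coefficients is exactly $(n-2)/2$. For $n=3$, the worst-case error therefore improves from order $k^{-1}$ to $k^{-2+o(1)}$, and no further. For $n=2$ it decays faster than every power of $k$. Smooth coefficients do not make $K$ smooth: it may have vertices, edges and flat parts.

Individual parameters were proposed for data fitting by Hoburg, Kirschen and Abbeel [12], and universal approximation by log-sum-exp functions is proved in [7]. The lower bound of [16] concerns the Lipschitz constant of the gradient, rather than the number of terms. The small polyhedral models of [3] use auxiliary variables. We know of no earlier determination of the exponent of $N(\varepsilon)$.

The closest precedent for our construction is Donaldson's observation [9] that smooth Kähler metrics are approximated to every order by algebraic ones. In the toric case, this is a statement about log-sum-exp functions and smooth targets with positive definite Hessian. Our local Lemma 4.1 is a version of that phenomenon, proved with devices also used for Gaussian mixtures [14]. We further borrow the normalization of sections from Monge–Ampère theory [11], and the reduction of smooth maps to polynomial ones from Yomdin [18]. Our contribution is to determine the cost of the singular and degenerate parts of the boundary.

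The paper is organized as follows. Section 2 collects preliminaries. Section 3 contains the lower bounds: Theorem 3.1 treats curved edges, Proposition 3.1 treats a common parameter and hence (1.1), and Example 3.2 treats finite smoothness. Section 4 constructs approximations of piecewise semialgebraic bodies. Section 5 deduces the upper bound for (P), Theorem 5.1. Some concluding remarks close the paper.

## 2. Notation and Preliminaries

We write $\mathbb B_r(x)$ for the closed Euclidean ball, $\mathbb B_r:=\mathbb B_r(0)$, $\mathbb S$ for the unit sphere, and $e_l$ for the coordinate vectors. Boundary and convex hull are denoted by $\operatorname{bd}$ and $\operatorname{co}$. The letters $c,C$ denote positive constants independent of $\varepsilon$ and $\Phi$. Estimates involving them are asserted for all sufficiently small $\varepsilon$.

**2.1. Convex bodies.** The polar of a set $\mathcal A$ is $\mathcal A^\circ:=\{x:\langle a,x\rangle\le1\ \forall a\in\mathcal A\}$. Let $K$ be a convex body with the origin in its interior, with gauge $\mu$ and support function $\sigma$. Put

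$$G:=\tfrac12\mu^2,\qquad G^*=\tfrac12\sigma^2,\qquad\Delta(x,u):=G(x)+G^*(u)-\langle u,x\rangle\ge0,$$

where $G^*$ is the Fenchel conjugate. For $x\in\operatorname{bd}K$, $p\in\operatorname{bd}K^\circ$ and $\tau\ge0$,

$$\Delta(\tau x,p)=\Delta(x,\tau p)=\tfrac12(1-\tau)^2+\tau(1-\langle p,x\rangle). \tag{2.1}$$

**2.2. Semialgebraic sets.** A set has *complexity* at most $\Gamma$ if it is a Boolean combination of at most $\Gamma$ polynomial inequalities of degree at most $\Gamma$. The complexity of a function is that of its graph. We use the following standard facts [4].

- A set defined by a fixed first-order formula from sets of bounded complexity and arbitrary real parameters has bounded complexity.
- Semialgebraic maps do not increase dimension.
- The relative boundary of a semialgebraic subset of $\mathbb S$ has dimension at most $n-2$.
- A semialgebraic function on $\mathbb R^n$ is $C^2$ on a dense open set.

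**Theorem 2.1** (Yomdin–Gromov; see [6, 15]). *Let $V\subset\mathbb B_R\subset\mathbb R^d$ have complexity at most $\Gamma$ and dimension at most $q$. Then $V$ is covered by the images of at most $C$ maps $\phi:(0,1)^q\to V$ with $\|\phi\|_{C^s}\le C$, where $C=C(d,R,\Gamma,s)$. For $q=0$, the images are points.*

**Lemma 2.1.** *The following hold, with constants depending only on $n,R,\Gamma,s$.*

*(i) For $V\subset\mathbb R^n$ as above and $0<\delta<1/2$, there is $V'\subset V$ with at most $C\delta^{-q/2}$ points such that $V\subset\operatorname{co}V'+\mathbb B_\delta$.*

*(ii) If $v:\mathbb B_1\to[0,1]$ has complexity at most $\Gamma$, then $v$ is $C^s$, with norm at most $C$, on some ball of radius $c$ in $\mathbb B_1$.*

*Proof.* (i) In each $C^2$ chart take a grid of mesh at most $\sqrt\delta$ on $[\delta,1-\delta]^q$. By Taylor's formula, the image of a convex combination of the vertices of a cell is within $C\delta$ of the same combination of their images. The remaining points of the chart are within $C\delta$ of these. Now rescale $\delta$.

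(ii) Parametrize the graph by maps $(\phi,v\circ\phi)$ with bounded $C^{s+1}$ norm. The maps $\phi$ cover $\mathbb B_1$, so $\int|\det D\phi|\ge c$ for one of them. Hence $|\det D\phi|\ge c'$ at a point at distance at least $c'$ from the boundary of the cube. The inverse function theorem gives a local inverse with bounded $C^s$ norm on a ball of fixed radius. There $v=(v\circ\phi)\circ\phi^{-1}$. □

**2.3. Regular points.** Fix $s\ge3$. A convex function $g:\mathbb R^n\to\mathbb R$ is *normalized* if it is $C^s$ near $\mathbb B_1$, if $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g(0)=\mathrm{Id}$, and if $\|D^ig\|\le1/2$ on $\mathbb B_1$ for $3\le i\le s$, in operator norm. Then

$$\begin{gathered}\tfrac12\mathrm{Id}\preceq\nabla^2g\preceq\tfrac32\mathrm{Id}\ \text{ and }\ g(y)\le\tfrac34\|y\|^2\ \text{ on }\mathbb B_1,\\ g(y)\ge\tfrac14\min\{\|y\|^2,\|y\|\}\ \text{ on }\mathbb R^n.\end{gathered} \tag{2.2}$$

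**Definition 2.1.** A convex function $F:\mathbb R^n\to\mathbb R$ is *$h$-regular at $x$* if it is differentiable at $x$ and, for some invertible matrix $A$, the following function is normalized:

$$g(y):=h^{-1}\big[F(x+Ay)-F(x)-\langle\nabla F(x),Ay\rangle\big]. \tag{2.3}$$

**Lemma 2.2.** *(i) If $F$ is $h$-regular at $x$ with matrix $A$, it is $\theta^2h$-regular there with matrix $\theta A$, for $0<\theta\le1$. If $F$ is also positively homogeneous of degree two, it is $\tau^2h$-regular at $\tau x$, for $\tau>0$.*

*(ii) If the function (2.3) has $C^s$ norm at most $C$ on $\mathbb B_c$ and $\nabla^2g(0)\succeq c\,\mathrm{Id}$, then $F$ is $c'h$-regular at $x$, where $c'=c'(n,s,c,C)$.*

*(iii) If $F$ is $h$-regular at $x$ and $F^*$ is finite, then $F^*$ is $c(n,s)h$-regular at $\nabla F(x)$.*

*Proof.* Item (i) follows by substitution. For (ii), replace $(A,h)$ by $(\theta A\nabla^2g(0)^{-1/2},\theta^2h)$ with $\theta$ small. For (iii), observe that $g^*$ is the function (2.3) formed with $F^*$, the point $\nabla F(x)$ and the matrix $hA^{-\top}$. Since $\nabla g^*=(\nabla g)^{-1}$ near the origin, the inverse function theorem and (ii) apply. □

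## 3. Lower Bounds for Log-Exponential Approximation

In this section we allow arbitrary sums $\Phi(x)=\sum_{i=1}^kw_ie^{\langle u_i,x\rangle}$ with $w_i>0$ and $u_i\in\mathbb R^n$. These include (1.2).

Suppose that $d_H(K,K_\Phi)\le\varepsilon$ and $\mathbb B_r(x^0)\subset K$. Comparing support functions, we see that dilating $K_\Phi$ about $x^0$ by the factor $(1-\varepsilon/r)^{-1}$ gives a set between $K$ and $K+\mathbb B_{C\varepsilon}$. The dilation multiplies all the $u_i$ by one number. It is therefore enough to prove lower bounds under the condition

$$K\subset K_\Phi\subset K+\mathbb B_\varepsilon. \tag{3.1}$$

Given $p\in\operatorname{bd}K$, moving along an outer normal yields a point $x$ with $\Phi(x)=1$ and $\|x-p\|\le\varepsilon$. Put $\omega_i:=w_ie^{\langle u_i,x\rangle}$, so that $\sum\omega_i=1$, and put $\mathcal E(r):=e^r-1-r\ge0$. Then

$$\Phi(x+v)-1=\langle\nabla\Phi(x),v\rangle+\sum_i\omega_i\mathcal E(\langle u_i,v\rangle). \tag{3.2}$$

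Consequently, if $x+v_1,\dots,x+v_m\in K$, then

$$\sum_i\omega_i\sum_l\mathcal E(\langle u_i,v_l\rangle)\le\|\nabla\Phi(x)\|\,\Big\|\sum_lv_l\Big\|. \tag{3.3}$$

For $0<\alpha<1$, we call $p$ an *$\alpha$-corner* if $K$ has unit outer normals $\nu,\nu'$ at $p$ with $\|\nu+\nu'\|\le2(1-\alpha)$. In that case

$$x\in\mathbb B_\varrho(o)\subset K_\Phi\ \Longrightarrow\ \varrho\le2\varepsilon/\alpha. \tag{3.4}$$

Indeed, (3.1) gives $\langle\nu,o-p\rangle+\varrho\le\varepsilon$, and likewise for $\nu'$. Adding the two, we get $2(\varrho-\varepsilon)\le2(1-\alpha)(\varrho+\varepsilon)$.

The next lemma involves only the directions of the $u_i$, which is why it applies to all weights and parameters.

**Lemma 3.1.** *Assume (3.1). Let $p$ be an $\alpha$-corner, and let $p+v_1,\dots,p+v_m\in K$ satisfy*

$$\Big\|\sum_lv_l\Big\|\le L\delta,\qquad\max_l\langle u_i,v_l\rangle\ge\delta\|u_i\|\quad(i=1,\dots,k).$$

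*Then $\delta\le16(L+m)\varepsilon/\alpha$.*

*Proof.* We may assume that $\delta\ge2\varepsilon$. Put $r:=\delta/2$ and $R:=(L+m)\delta$. Applying (3.3) to the vectors $v_l+p-x$ gives

$$\sum_i\omega_i\mathcal E(r\|u_i\|)\le R\|\nabla\Phi(x)\|.$$

For $\|v\|\le r$, the power series of $\mathcal E$ shows that $\mathcal E(\langle u_i,v\rangle)\le r^{-2}\|v\|^2\mathcal E(r\|u_i\|)$. Hence, by (3.2),

$$\Phi(x+v)-1\le\langle\nabla\Phi(x),v\rangle+Rr^{-2}\|\nabla\Phi(x)\|\,\|v\|^2.$$

The right side is nonpositive on a ball through the origin of radius $r^2/(2R)=\delta/(8(L+m))\le r/2$. Now use (3.4). □

**Theorem 3.1.** *Let $K$ be a convex body, $q\ge1$, and $\gamma$ a $C^2$ map from a neighborhood of $0\in\mathbb R^q$ into the set of $\alpha$-corners of $K$. Suppose that $\langle\nu,\gamma(\cdot)\rangle$ has negative definite Hessian at $0$ for every unit outer normal $\nu$ at $\gamma(0)$. Then $d_H(K,K_\Phi)\le\varepsilon$ implies $k\ge c\,\varepsilon^{-q/2}$.*

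*Proof.* Choose an open neighborhood $U\subset\mathbb S$ of the unit normals at $\gamma(0)$, and a ball $\Omega$ centered at $0$, such that $\nabla^2\langle u,\gamma\rangle\preceq-c\,\mathrm{Id}$ on $\Omega$ for all $u\in U$. Let $\|D^2\gamma\|\le L$ on $\Omega$. By compactness, after shrinking $\Omega$, there are finitely many points $y_j\in K$ and $\beta>0$ such that

$$\max_j\langle u,y_j-\gamma(\xi)\rangle\ge\beta\quad\text{for all }u\in\mathbb S\setminus U,\ \xi\in\Omega.$$

Assume (3.1), and let $\delta:=A\varepsilon$ with $A$ a large constant. For $u\in U$, strong concavity shows that

$$\Omega_u:=\{\xi\in\Omega:\|\nabla\langle u,\gamma\rangle(\xi)\|_\infty\le(L+1)\sqrt\delta\}$$

has diameter $O(\sqrt\delta)$. If $k<c\delta^{-q/2}$ with $c$ small, some $\xi\in\frac12\Omega$ lies in none of the sets $\Omega_u$ with $u=u_i/\|u_i\|\in U$. Put $p:=\gamma(\xi)$ and take as test vectors

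$$(\delta/\beta)(y_j-p)\quad\text{and}\quad\gamma(\xi\pm\sqrt\delta\,e_l)-p,\quad l=1,\dots,q.$$

The first-order terms of the second family cancel, so the sum of all test vectors has norm at most $C\delta$, with $C$ independent of $A$. The first family verifies the second hypothesis of Lemma 3.1 for directions outside $U$. By Taylor's formula, the second family verifies it for the directions $u_i/\|u_i\|$ in $U$. For $A$ large, this contradicts Lemma 3.1. □

**Example 3.1** (A lens). For $(y,z)\in\mathbb R^{n-1}\times\mathbb R$, consider

$$f_{(t,\tau)}(y,z):=2\langle t,y\rangle+\tau z-\|t\|^2-1,\qquad(t,\tau)\in[-1,1]^{n-1}\times\{-1,1\}.$$

Then (A) holds and $K=\{\|y\|^2+|z|\le1\}$. At a point $(y,0)$ with $\|y\|=1$, the normal cone is generated by $(2y,\pm1)$, so the point is a $\frac1{10}$-corner. For $n\ge3$, Theorem 3.1 applies to $\gamma(\xi)=(\xi,\sqrt{1-\|\xi\|^2},0)$, $\xi\in\mathbb R^{n-2}$, and gives

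$$N(\varepsilon)\ge c\,\varepsilon^{-(n-2)/2}. \tag{3.5}$$

For $n=2$ this inequality is trivial.

With a common parameter, the edge makes the smooth part of the boundary expensive too.

**Proposition 3.1.** *In Example 3.1, let $\Phi$ have the form (1.2) with arbitrary weights and $\rho_1=\dots=\rho_k$. Then $d_H(K,K_\Phi)\le\varepsilon$ implies $k\ge c\,\varepsilon^{-(n-1)/2}$.*

*Proof.* Assume (3.1). We have $u_i=\rho(2t_i,\tau_i)$, so $\|u_i\|\le L\rho$ with $L=2\sqrt n$.

First let $p$ be a corner, and apply (3.3) to the vectors $\pm e_n-x$. For each $i$, one of the two products with $u_i$ has modulus at least $\rho$. Thus $\|\nabla\Phi(x)\|\ge c\min\{\rho,\rho^2\}$. For $\|v\|\le1/(L\rho)$, (3.2) gives

$$\Phi(x+v)-1\le\langle\nabla\Phi(x),v\rangle+L^2\rho^2\|v\|^2.$$

Since $\|\nabla\Phi(x)\|\le L\rho$, the set $K_\Phi$ contains a ball through $x$ of radius $\|\nabla\Phi(x)\|/(2L^2\rho^2)\ge c\min\{1,1/\rho\}$. By (3.4), $\rho\ge c/\varepsilon$.

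Next let $p=\gamma(y):=(y,1-\|y\|^2)$ with $\|y\|\le1/2$, let $x$ be the associated point, and put $v_l^\pm:=\gamma(y\pm\sqrt\varepsilon e_l)-x$. The sum of these vectors is $O(\varepsilon)$. As $\mathcal E(r)\ge|r|-1$, (3.3) yields an index $i$ such that

$$|\langle u_i,v_l^\pm\rangle|\le C(1+\rho\varepsilon)\le C'\rho\varepsilon\quad\text{for all }l.$$

Since $v_l^+-v_l^-=2\sqrt\varepsilon(e_l,-2y_l)$, we obtain $\|y-\tau_it_i\|\le C\sqrt\varepsilon$. So $k$ balls of radius $C\sqrt\varepsilon$ cover $\mathbb B_{1/2}\subset\mathbb R^{n-1}$. □

**Example 3.2** (Finite smoothness). *For every $s\in\mathbb N$, there is a system satisfying (A), with $C^s$ coefficients on a cube of dimension $d(n,s)$, such that*

$$N(\varepsilon)\ge c\,\varepsilon^{-(n-1)/2}\big(\ln(1/\varepsilon)\big)^{-2(n-1)}.$$

Choose disjoint closed cubes $Q_j\subset\mathbb B_{1/2}\subset\mathbb R^{n-1}$ of side $cj^{-2}$. Form $T_0$ by deleting from $[-1,1]^{n-1}$, for each $j$, the interior points of $Q_j$ outside $2^{-j}\mathbb Z^{n-1}$. Let

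$$K:=\{(y,z):2\langle t,y\rangle-\|t\|^2\le z\le1\ \ \forall t\in T_0\}.$$

Assume (3.1), and take $\theta=2^{-j}\in[A\sqrt\varepsilon,2A\sqrt\varepsilon]$ with $A$ a large constant. Consider any $y_0\in Q_j\cap\theta(\mathbb Z^{n-1}+e_1/2)$ at distance at least $\theta$ from $\operatorname{bd}Q_j$, and change coordinates to

$$Y=(y-y_0)/\theta,\qquad Z=(z-2\langle y_0,y\rangle+\|y_0\|^2)/\theta^2.$$

Then (3.1) holds with $C/A^2$ in place of $\varepsilon$. The constraint with index $t=y_0+\theta\tau$ becomes $Z\ge2\langle\tau,Y\rangle-\|\tau\|^2$. Hence $p=(0,-1/4)$ is a corner with normals $(\pm e_1,-1)$, and the points $p+(\pm e_l,5/4)$ are feasible.

An exponent vector $(u',u'')\in\mathbb R^{n-1}\times\mathbb R$ becomes $\theta^2(V,u'')$, where $V=(u'+2u''y_0)/\theta$. If $\|V\|_\infty\ge3|u''|$ for every term, Lemma 3.1 applies with $\delta=1/(2\sqrt n)$, which is impossible for large $A$. A given term violates this inequality for at most $3^{n-1}$ points $y_0$. Therefore $k\ge c(j^{-2}/\theta)^{n-1}$, which is the asserted bound.

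It remains to describe $K$ by $C^s$ data. Move the origin into its interior. It suffices to find a $C^s$ map $a$ from $[0,1]^d$ onto $K^\circ$ and to take $b\equiv1$.

Choose $d$ so that every set of diameter $r$ in $\mathbb R^n$ is a union of $2^d$ sets of diameter at most $4^{-s-1}r$. Iterating this from $K^\circ$, with repetitions allowed, gives a $2^d$-ary tree of nonempty sets. Pick a point $a_\omega$ in each. Index cubes by the same tree: the root is $[0,1]^d$, and the children of a cube are the concentric halves of its $2^d$ dyadic subcubes. Let $\beta_\omega$ be rescaled copies of one smooth bump with values in $[0,1]$, equal to one on the cube $\omega$ and supported inside its double. With $\omega^-$ the parent of $\omega$, set

$$a:=a_{\rm root}+\sum_{\omega\ne\rm root}(a_\omega-a_{\omega^-})\beta_\omega.$$

Level $j$ of the sum has $C^s$ norm $O(4^{-j})$. Every value of $a$ lies on a segment $[a_{\omega^-},a_\omega]$ or is the limit along a branch. Every point of $K^\circ$ is such a limit. Thus $a$ is as required.

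## 4. Log-Exponential Approximation of Convex Bodies

We now show that the exponent in (3.5) is attained. We cover the regular part of the boundary by ellipsoids, approximate to high order on each, and add the results by a partition of unity. The remaining part is treated by terms with a very large parameter.

**4.1. Local approximation.**

**Lemma 4.1.** *For every $M\in\mathbb N$ there are $s\ge3$ and $C$, depending only on $n$ and $M$, with the following property. Let $g$ be normalized, $\rho\ge C$, and $\chi>0$ with $\|\ln\chi\|_{C^s(\mathbb B_1)}\le\sqrt\rho$. Then there is a sum*

$$P(y)=\sum_iw_i\exp[\rho\langle\nabla g(y_i),y\rangle],\qquad w_i>0,\quad y_i\in\mathbb B_{3/4},$$

*with at most $C\rho^{2n}$ terms, such that $e^{-\rho g}P$ is at least $(1-\rho^{-M})\chi$ on $\mathbb B_{1/4}$, at most $\chi$ on $\mathbb B_{3/4}$, and at most $e^{-\rho/100}$ outside $\mathbb B_{3/4}$.*

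*Proof.* On $\mathbb B_1$, the function $\bar g:=g+\rho^{-1}\ln\chi$ has bounded $C^s$ norm and $\nabla^2\bar g\succeq\frac14\mathrm{Id}$. Let $\ell_z$ be its tangent affine function at $z$, and put $\mathcal D(y,z):=\bar g(y)-\ell_z(y)\ge\|y-z\|^2/8$.

We use Laplace's expansion [13, Theorem 7.7.5]. Let $s':=2(M+n+1)$ and let $s$ be large. For $\omega$ supported in $\mathbb B_{9/10}$, uniformly in $\bar g$ and $y\in\mathbb B_{3/4}$,

$$\rho^{n/2}\int\omega(z)e^{-\rho\mathcal D(y,z)}dz=\sum_{i=0}^M\rho^{-i}(L_i\omega)(y)+O\big(\rho^{-M-1}\|\omega\|_{C^{s'}}\big).$$

Here $L_0$ is multiplication by $(2\pi)^{n/2}(\det\nabla^2\bar g)^{-1/2}$. Each $L_i$ is a differential operator of order at most $2i$ whose coefficients are smooth functions of finitely many derivatives of $\bar g$.

Define $\omega_0,\dots,\omega_M$ recursively by $L_0\omega_0=1$ and $\sum_{l=0}^iL_l\omega_{i-l}=0$ for $i\ge1$. For large $s$, these are bounded in $C^{s'}$. Hence $\omega:=\sum\rho^{-i}\omega_i$ is positive for large $\rho$. Apply the expansion to $\omega$ times a nonnegative cutoff equal to one on $\mathbb B_{4/5}$. For the measure $d\nu:=\rho^{n/2}\omega\,dz$ restricted to $\mathbb B_{1/2}$, we obtain

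$$\int e^{-\rho\mathcal D(y,z)}d\nu(z)\ \begin{cases}\le1+C\rho^{-M-1},&y\in\mathbb B_{3/4},\\ \ge1-C\rho^{-M-1},&y\in\mathbb B_{1/4}.\end{cases} \tag{4.1}$$

In the second case, the omitted part of the integral is exponentially small.

Divide $\mathbb B_{1/2}$ into $O(\rho^{2n})$ convex pieces of diameter at most $\rho^{-2}$. On each, Carathéodory's theorem replaces $\nu$ by a positive measure with boundedly many atoms and the same moments up to degree $M+n$. The $z$-derivatives of $e^{-\rho\mathcal D}$ of order $i$ are $O(\rho^i)$, and $\nu$ has mass $O(\rho^{n/2})$. By Taylor's formula, the resulting discrete measure $\nu'$ also satisfies (4.1). Set

$$P:=\big(1-\tfrac12\rho^{-M}\big)\int e^{\rho\ell_z}d\nu'(z).$$

The first two estimates follow from $e^{-\rho g}e^{\rho\ell_z}=\chi e^{-\rho\mathcal D(\cdot,z)}$.

If $\|y\|\ge3/4$ and $z\in\mathbb B_{1/2}$, then (2.2) and convexity along the segment give

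$$g(y)-\ell_z(y)\ge\tfrac1{16}\|y-z\|-C\rho^{-1/2}(1+\|y-z\|)\ge\tfrac1{80}.$$

This proves the third estimate. As $g(z)-\ell_z(z)=O(\rho^{-1/2})$, it also shows that $g-\ell_z$ has a minimizer in $\mathbb B_{3/4}$. So the slope of $\ell_z$ is a gradient of $g$ at a point of that ball. □

**4.2. The exceptional directions.** For the rest of this section, fix $M$ and the corresponding $s$. We assume that

$$K=\mathcal A^\circ,\qquad\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_m,\qquad\mathbb B_{1/R}\subset K\subset\mathbb B_R,\qquad m\le1/\varepsilon, \tag{4.2}$$

where the $\mathcal A_l$ are compact sets of complexity at most $\Gamma$. All constants, including the threshold for $\varepsilon$, depend only on $n,M,R,\Gamma$.

For $I\in\{1,\dots,m\}^{n+1}$, let $K_I:=\mathbb B_R\cap\bigcap_{l\in I}\mathcal A_l^\circ$, with associated functions $\mu_I,\sigma_I,G_I^*$. These have bounded complexity. We have $\mu=\max_I\mu_I$. Carathéodory's theorem applied to $K^\circ=\operatorname{co}\mathcal A$ gives $\sigma=\min_I\sigma_I$.

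Consider the following subsets of $\mathbb S$, for all $I,I'$ and all integer powers $\tau$ of $2$ in $[\varepsilon^{n+1},\varepsilon^{-n-1}]$:

$$\begin{gathered}\{u:\sigma_I(u)\le\sigma_{I'}(u)\},\qquad O_I:=\{u:G_I^*\text{ is }C^2\text{ near }u\},\\ \{u\in O_I:\det\nabla^2G_I^*(u)\ge\tau\},\qquad\{u:G_I^*\text{ is }\tau\text{-regular at }u\}.\end{gathered} \tag{4.3}$$

All have bounded complexity. Let $Z$ be the union of their relative boundaries and $\{\pm e_1\}$. Define

$$W:=\bigcup_I\{u/\sigma_I(u):u\in Z\}\subset K^\circ,\qquad H(x):=G(x)+\tfrac12-\max_{w\in W}\langle w,x\rangle.$$

The set $W$ is a union of $J\le Cm^{3(n+1)}\ln(1/\varepsilon)$ compact sets $W_l$ of bounded complexity and dimension at most $n-2$. The maximum above is nonnegative, so it is attained at a point $u/\sigma(u)$ with $u\in Z$. Hence

$$H(x)=\min\{\Delta(x,w):w\in W\cap\operatorname{bd}K^\circ\},$$

and $0\le H\le1$ on $\operatorname{bd}K$. Put $X:=\{x\in\operatorname{bd}K:H(x)\ge\varepsilon\}$.

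The following result explains why no curvature assumption is needed.

**Proposition 4.1.** *There is a constant $\kappa\in(0,1/16]$ such that $G$ is $16\kappa H(x)$-regular at every $x\in X$.*

*Proof.* Put $h:=H(x)/8$ and $S:=\{u:\Delta(x,u)\le h\}$. Choose $p\in\operatorname{bd}K^\circ$ with $\langle p,x\rangle=1$. By (2.1), every $u\in S$ satisfies

$$|\sigma(u)-1|\le\tfrac12,\qquad\Delta(x,u/\sigma(u))\le2h<H(x).$$

Thus the radial projection $\widehat S\subset\mathbb S$ of the convex set $S$ misses $Z$. Being connected, **$\widehat S$ is contained in each set in (4.3) that it meets.** In particular, there is one $I$ such that $G^*=G_I^*$ on $S$. Since $O_I$ is dense, $G_I^*$ is $C^2$ near $S$.

We have $\mathbb B_{ch}(p)\subset S\subset\mathbb B_{2R}$. By John's theorem, there is an affine map $\Lambda$ with $\mathbb B_1\subset\Omega:=\Lambda^{-1}S\subset\mathbb B_n$. Its determinant satisfies $ch^n\le|\det\Lambda|\le C$.

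The function $v:=\Delta(x,\Lambda\,\cdot)/h$ has minimum zero and equals one on $\operatorname{bd}\Omega$. So $v-\langle\zeta,\cdot\rangle$ has an interior minimizer whenever $\|\zeta\|<1/(2n)$. By the area formula, $\det\nabla^2v\ge(2n^2)^{-n}$ somewhere in $\Omega$. At the corresponding point of $S$,

$$\det\nabla^2G_I^*\ge\tau_*:=(2n^2)^{-n}h^n(\det\Lambda)^{-2}\in[c\varepsilon^n,C\varepsilon^{-n}].$$

This determinant is constant along rays. Using the third family in (4.3) with $\tau\in[\tau_*/2,\tau_*]$, we conclude that $\det\nabla^2v\ge c$ throughout the interior of $\Omega$.

By Lemma 2.1(ii), $v$ has bounded $C^s$ norm on some ball of radius $c$. The determinant bound gives $\nabla^2v\succeq c\,\mathrm{Id}$ there. By Lemma 2.2(ii), $G_I^*$ is $ch$-regular at some point of $S$. Homogeneity and the last family in (4.3) then show that it is $c'h$-regular at every point of $S$, where we may take $c'\le1$.

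In particular this holds at $p$, where $\nabla G_I^*(p)=x$. On the corresponding ellipsoid $p+A\mathbb B_1$, the inequality $G^*\le G_I^*$ and (2.2) give $\Delta(x,\cdot)\le\frac34h$. So the ellipsoid lies in the interior of $S$, and $G^*$ itself is $c'h$-regular at $p$. Lemma 2.2(iii) completes the proof. □

**4.3. Covering the regular part.** For $x\in X$, let $A_x$ be one quarter of the matrix provided by Proposition 4.1. Put

$$h_x:=\kappa H(x),\quad p_x:=\nabla G(x)\in\operatorname{bd}K^\circ,\quad d_x:=\Delta(\cdot,p_x)/h_x,\quad E_x:=x+A_x\mathbb B_1.$$

Then $g_x(y):=d_x(x+A_xy)$ is normalized, and $g_x(y)\le\frac34\|y\|^2$ on all of $\mathbb B_4$.

**Lemma 4.2.** *If $x,x'\in X$ and $E_x\cap E_{x'}\ne\emptyset$, then on $\mathbb B_1$ the function $y\mapsto d_{x'}(x+A_xy)$ has Hessian at most $6\,\mathrm{Id}$ and $C^s$ norm at most $C$.*

*Proof.* For $w\in W\cap\operatorname{bd}K^\circ$ we can write

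$$0\le\Delta(x+A_xy,w)/h_x=g_x(y)+\alpha+\langle\zeta,y\rangle,\qquad\alpha=\Delta(x,w)/h_x\ge16. \tag{4.4}$$

Testing on $\mathbb B_4$ gives $4\|\zeta\|\le\alpha+12\le2\alpha$. So the expression lies in $[\alpha/2,2\alpha]$ on $\mathbb B_1$. Therefore $H(x)/2\le H\le2H(x)$ on $E_x$, and $h_x/h_{x'}\le4$.

Now $d_{x'}(x+A_xy)=(h_x/h_{x'})g_x(y)+\ell(y)$ with $\ell$ affine. We have $\ell\ge-12$ on $\mathbb B_2$, and $\ell\le3/4$ at some point of $\mathbb B_1$. Hence $\ell$ has bounded coefficients, and both assertions follow. □

**Proposition 4.2.** *Let $\beta:=1/200$. There is a finite set $Y\subset X$ such that every $z\in X$ satisfies $d_x(z)\le\beta$ for some $x\in Y$, and*

$$\#\{x\in Y:H(x)\ge\tau\}\le Cm^{5(n+1)}\ln^2(1/\varepsilon)\,\tau^{-(n-2)/2},\qquad\varepsilon\le\tau\le1. \tag{4.5}$$

*Proof.* Choose points of $X$ successively, for as long as possible, so that $d_x(x')>\beta$ whenever $x$ precedes $x'$. Then $\beta h_x<\langle p_x,x-x'\rangle\le R\|x-x'\|$. So the process stops and produces a covering set $Y$. The same inequality shows that only boundedly many $x\in Y$ have $h_x>(\kappa/64)^2$, and we disregard them in the count. Put $r:=\sqrt{\beta/270}$. We proceed in three claims.

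*Claim 1: The sets $\{d_x\le9r^2\}$, $x\in Y$, are pairwise disjoint.*

Suppose that $x$ precedes $x'$ and that $x'+A_{x'}y$ belongs to both sets. Then $\|y\|\le6r$ by (2.2). By Lemma 4.2, the nonnegative function $f:=d_x(x'+A_{x'}\cdot)$ satisfies

$$d_x(x')=f(0)\le2f(y)-f(2y)+6\|y\|^2\le234r^2<\beta,$$

which is a contradiction.

*Claim 2: Let $\theta:=1-\kappa r/16$. For each remaining $x\in Y$ there is $z_x$ with $d_x(z_x)\le r^2$ that lies in the boundary, relative to $\operatorname{bd}K$, of $\{z\in\operatorname{bd}K:H(z)\le\theta^i\}$, for some $1\le i\le C\ln(1/\varepsilon)$.*

In (4.4), take $w$ attaining $H(x)$, so that $\alpha=1/\kappa$. Since $\Delta(\cdot,w)$ vanishes somewhere, (2.2) forces $\|\zeta\|>1/4$. Consider the segment $z(\xi):=x-\xi A_x\zeta/\|\zeta\|$, $0\le\xi\le r$. We have

$$d_x(z(\xi))\le\tfrac34r^2,\qquad\Delta(z(r),w)\le h_x\big(\alpha-\tfrac r4+\tfrac34r^2\big)\le\big(1-\tfrac{\kappa r}8\big)H(x).$$

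By (2.1), $|1-\mu(z(\xi))|\le2r\sqrt{h_x}\le\kappa r/32$. Project the segment radially onto $\operatorname{bd}K$. Again by (2.1), the projected path stays in $\{d_x\le r^2\}$. It starts at $x$, and at its end

$$H\le\frac{1-\kappa r/8}{1-\kappa r/32}\,H(x)\le\theta H(x).$$

It suffices to choose $i$ with $\theta H(x)\le\theta^i<H(x)$.

*Claim 3: Estimate (4.5) holds.*

For $v\in\mathbb S$, the inequality $H(v/\mu(v))\le\theta^i$ holds if and only if, for some $l$ and all $I$,

$$\max_{w\in W_l}\langle w,v\rangle\ge(1-\theta^i)\mu_I(v).$$

The boundary of a finite Boolean combination of sets is contained in the union of their boundaries. Also, each $z_x$ lies on some $\operatorname{bd}K_{I'}$. Hence the points $z_x$ lie in at most $CJm^{2(n+1)}\ln(1/\varepsilon)$ sets of bounded complexity and dimension at most $n-2$, each contained in some $\operatorname{bd}K_{I'}$. Cover these by the $C^2$ charts of Theorem 2.1.

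Suppose that $z_x=\phi(\xi)$ and $z_{x'}=\phi(\xi')$ lie in one chart, with $x\ne x'$ and $H(x)\ge\tau$. The vector $p:=\nabla G(z_x)$ generates the normal cone of $K$ at $z_x$. Since $K\subset K_{I'}$ and $z_x\in\operatorname{bd}K_{I'}$, it is also normal to $K_{I'}$. So $\langle p,\phi\rangle$ is maximal at $\xi$, and

$$\Delta(z_{x'},p)=1-\langle p,z_{x'}\rangle\le C\|\xi-\xi'\|^2.$$

On the other hand, write $z_x=x+A_xy$ and $z_{x'}=x+A_xy'$. Then $\|y\|\le2r$, and $\|y'\|\ge3r$ by Claim 1. By (2.2) and convexity,

$$\Delta(z_{x'},p)=h_x\big[g_x(y')-g_x(y)-\langle\nabla g_x(y),y'-y\rangle\big]\ge h_xr^2/4.$$

Thus $\|\xi-\xi'\|\ge c\sqrt\tau$, and each chart accounts for at most $C\tau^{-(n-2)/2}$ points. □

**4.4. The global construction.**

**Theorem 4.1.** *Under (4.2), there is a sum $\Phi(z)=\sum_{i=1}^kw_i\exp[\rho_i(\langle a_i,z\rangle-1)]$, with $a_i\in\mathcal A$, $w_i>0$ and $0<\rho_i\le\varepsilon^{-3}$, such that*

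$$\Phi\le1-\varepsilon\ \text{ on }K,\qquad\Phi\ge1+\varepsilon\ \text{ on }(1+2\varepsilon)\operatorname{bd}K,$$

$$k\le Cm^{5(n+1)}\ln^C(1/\varepsilon)\;\varepsilon^{-\max\{(n-2)/2,\ 2n/M\}}.$$

*Proof.* Put $\lambda:=\ln^2(1/\varepsilon)$. As $\#Y\le\varepsilon^{-C}$, we have $\#Y\,e^{-c\lambda}=o(\varepsilon)$ for every fixed $c>0$. For $x\in Y$ define

$$\chi_x:=\frac{e^{-\lambda d_x}}{e^{-2\beta\lambda}+\sum_{x'\in Y}e^{-\lambda d_{x'}}},\qquad\rho_x:=\lambda^{2s+2}\big(H(x)/\varepsilon\big)^{1/M}.$$

On $E_x$, define $\tilde\chi_x$ in the same way, but keep only those $x'$ for which $E_{x'}$ meets $E_x$. The other $d_{x'}$ are at least $1/4$ there, so $\chi_x\le\tilde\chi_x\le(1+o(\varepsilon))\chi_x$.

In the coordinates $z=x+A_xy$, Lemma 4.2 bounds each derivative of order $i\le s$ of the denominator of $\tilde\chi_x$ by $C\lambda^i$ times that denominator. Also $|\ln\tilde\chi_x|\le C\lambda$. Hence $\|\ln\tilde\chi_x\|_{C^s}\le C\lambda^s\le\sqrt{\rho_x}$.

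Let $P_x$ be given by Lemma 4.1 for $g_x,\tilde\chi_x,\rho_x$, and put

$$\Phi_x(z):=P_x(y)\exp\Big[\frac{\rho_x}{h_x}(\langle p_x,z\rangle-1)\Big]=\big(e^{-\rho_xg_x}P_x\big)(y)\,\exp\Big[\frac{\rho_x}{h_x}\big(G(z)-\tfrac12\big)\Big]. \tag{4.6}$$

The exponents of $\Phi_x$ have slopes $(\rho_x/h_x)\nabla G(z_i)$ with $z_i\in E_x$. By (2.1), $\mu(z_i)\in[\frac12,\frac32]$. Since $\mu=\max_{a\in\mathcal A}\langle a,\cdot\rangle$ is differentiable at $z_i$, we have $\nabla G(z_i)=\mu(z_i)a_i$ with $a_i\in\mathcal A$. So the terms have the required form, with parameters at most $2\rho_x/h_x\le\varepsilon^{-3}$.

*Claim 1: $\sum_x\Phi_x\le1+o(\varepsilon)$ on $K$, and $\sum_x\Phi_x\ge1+30\varepsilon$ on $(1+2\varepsilon)X$.*

The first assertion follows from (4.6) and Lemma 4.1, because $G\le1/2$ on $K$ and $\sum\chi_x\le1$.

Let $z\in(1+2\varepsilon)X$. By Proposition 4.2 and (2.1), some $x\in Y$ satisfies

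$$d_x(z)\le2\varepsilon^2/h_x+(1+2\varepsilon)\beta\le\tfrac32\beta.$$

Therefore $\sum\chi_x(z)\ge1-e^{-\beta\lambda/2}$. The indices with $d_x(z)>3\beta$ contribute at most $\#Y\,e^{-\beta\lambda}$ to this sum. For every other $x$ we have $z\in x+A_x\mathbb B_{1/4}$, since $3\beta<1/64$. Put $\tau:=\varepsilon/H(x)\in[\varepsilon,1]$. As $\rho_x^{-M}\le\tau/2$ and $G(z)-\frac12\ge2\varepsilon$,

$$\Phi_x(z)\ge(1-\tau/2)e^{32\tau}\chi_x(z)\ge(1+31\varepsilon)\chi_x(z).$$

Summing proves the claim.

*Claim 2: There is a sum $\Phi_0$ of at most $CJ\varepsilon^{-(n-2)/2}$ terms of the required form that is $o(\varepsilon)$ on $K$ and at least $2$ on $(1+2\varepsilon)(\operatorname{bd}K\setminus X)$.*

Apply Lemma 2.1(i) to each $W_l$, and write each selected point as a convex combination of $n+1$ points of $\mathcal A$. This gives $\mathcal A'\subset\mathcal A$ of the stated size with $W\subset\operatorname{co}\mathcal A'+\mathbb B_{\varepsilon/(4R)}$.

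If $x\in\operatorname{bd}K$ and $H(x)<\varepsilon$, then some $a\in\mathcal A'$ satisfies $\langle a,x\rangle\ge1-\frac54\varepsilon$. Hence $\langle a,(1+2\varepsilon)x\rangle\ge1+\varepsilon/2$. We may therefore take

$$\Phi_0(z):=e^{-\lambda}\sum_{a\in\mathcal A'}\exp\Big[\frac{4\lambda}\varepsilon(\langle a,z\rangle-1)\Big].$$

By the two claims, $\Phi:=(\Phi_0+\sum_x\Phi_x)/(1+10\varepsilon)$ satisfies the required inequalities. To count its terms, group the $x\in Y$ according to $\tau\le H(x)<2\tau$, with $\tau=2^j\varepsilon\le1$. By (4.5),

$$\sum_{x\in Y}\rho_x^{2n}\le Cm^{5(n+1)}\ln^C(1/\varepsilon)\sum_\tau\tau^{-(n-2)/2}(\tau/\varepsilon)^{2n/M}.$$

There are $O(\ln(1/\varepsilon))$ summands, each at most $\varepsilon^{-\max\{(n-2)/2,\,2n/M\}}$. □

## 5. Application to Semi-Infinite Programming

We return to problem (P).

**Theorem 5.1.** *Assume (A).*

*(i) If $T$ is a finite disjoint union of closed cubes, of any dimensions, and $a,b$ are $C^\infty$, then for every $\eta>0$,*

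$$N(\varepsilon)\le C_\eta\,\varepsilon^{-(n-2)/2-\eta}.$$

*(ii) If $n\ge3$ and $T,a,b$ are semialgebraic, then*

$$N(\varepsilon)\le C\varepsilon^{-(n-2)/2}\ln^C(1/\varepsilon).$$

*The constants depend on the system, and the approximations can be chosen with $K\subset K_\Phi$. In neither class can the exponent $(n-2)/2$ be decreased.*

*Proof.* Move a Slater point to the origin and divide each constraint by $b(t)>0$. This preserves the hypotheses and the class (1.2). So we may assume that $b\equiv1$ and $K=a(T)^\circ$.

For (ii), apply Theorem 4.1 with $m=1$ and $M=4n$. Convexity of $\Phi$ gives $K\subset K_\Phi\subset(1+2\varepsilon)K$, and it remains to rescale $\varepsilon$.

For (i), let $\eta\le1$, let $d\ge1$ bound the dimensions of the cubes, and put $\eta':=\eta/(10(n+1)d)$. Divide $T$ into $m\le C\varepsilon^{-d\eta'}$ cubes $T_l$ of side at most $\varepsilon^{\eta'}$. On each, replace $a$ by a Taylor polynomial $\tilde a_l$ of degree $\lceil5/\eta'\rceil$. The error is $O(\varepsilon^5)$.

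The sets $\mathcal A_l:=\tilde a_l(T_l)$ have complexity bounded independently of $\varepsilon$. The gauges of $K$ and $\tilde K:=(\bigcup\mathcal A_l)^\circ$ differ by $O(\varepsilon^5)$ on bounded sets. Apply Theorem 4.1 to $\tilde K$ with $2n/M\le\eta/4$. Since $m^{5(n+1)}\le C\varepsilon^{-\eta/2}$, the resulting sum has $O(\varepsilon^{-(n-2)/2-\eta})$ terms.

Replace each vector $\tilde a_l(t_i)$ in this sum by $a(t_i)$, and call the result $\Phi$. Every point of $K$ is within $O(\varepsilon^5)$ of $\tilde K$, and the same holds for the two dilated boundaries. As $\rho_i\le\varepsilon^{-3}$, these changes of vector and point multiply each term by $\exp(O(\varepsilon^2))$. Hence $\Phi<1$ on $K$ and $\Phi>1$ on $(1+2\varepsilon)\operatorname{bd}K$, and we conclude as before.

Finally, Example 3.1 belongs to both classes and satisfies (3.5). □

Denote by $v(\psi)$ and $v_\Phi(\psi)$ the infima of $\psi$ over $K$ and $K_\Phi$.

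**Corollary 5.1.** *Under the hypotheses of Theorem 5.1(i), let $0<\gamma<2/(n-2)$, with any $\gamma>0$ allowed if $n=2$. For all large $k$, there is a sum (1.2) with at most $k$ terms such that*

$$0\le v(\psi)-v_\Phi(\psi)\le C_\gamma k^{-\gamma}\quad\text{for every 1-Lipschitz }\psi.$$

*In Example 3.1 with $n\ge3$, every such sum has an error of at least $ck^{-2/(n-2)}$ for some linear objective of norm one. For (1.1), the error is at least $ck^{-2/(n-1)}$.*

*Proof.* Combine Theorem 5.1, (3.5) and Proposition 3.1 with the formula for $d_H$ in terms of support functions. □

**Remark 5.1.** Theorem 5.1 covers every bounded, strictly feasible linear matrix inequality $A(x)\succeq0$, through the constraints $\langle t,A(x)t\rangle\ge0$ with $t$ on the faces of the cube $\|t\|_\infty\le1$. The exponent does not depend on the size of the matrix.

## 6. Concluding Remarks

We have studied the number of terms in a log-exponential constraint that approximates the feasible set of a linear system satisfying (A), in fixed dimension $n$. Our conclusions are the following.

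- For $C^\infty$ data on cubes, and for semialgebraic data with $n\ge3$, the worst-case exponent is $(n-2)/2$. One curved edge forces it.
- With a common parameter, and in particular for (1.1), a system with quadratic coefficients already requires the polyhedral exponent $(n-1)/2$.
- For $C^s$ data with $s$ finite and index cubes of unrestricted dimension, the worst-case exponent is $(n-1)/2$, even with individual parameters.
- The approximation is chosen independently of the objective, as in [8]. The upper bounds count terms and do not estimate the cost of computing them. We do not know whether the logarithmic factor in Theorem 5.1(ii) is needed.
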